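# MAXIMUM LIKELIHOOD ADAPTIVE CONTROL WITH A WRONG MODEL: THE CONJECTURE OF BORKAR AND VARAIYA

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A Markov chain is controlled as if the maximum likelihood estimate of its parameter were correct, although no parameter value need describe it. Borkar and Varaiya conjectured in 1979 that the estimate converges almost surely if each value $\alpha$ fits strictly better than every other while the control law designed for $\alpha$ is in use. Under their standing assumptions we show that this is true for finite parameter sets, and false for a finite chain with polynomial transition probabilities and a square as parameter set. It becomes true for finite state real analytic models if the estimate is revised only on returns to a fixed state. For that scheme and finite dimensional Lipschitz models, a Lipschitz lower bound $\omega(|\alpha-\beta|)$ on the advantage of $\alpha$ over $\beta$ forces convergence if and only if $\int_0\ln\ln(1/\omega(x))\,dx<\infty$. Under a weak separation condition we also obtain one-sided criteria. In particular, for a finite parameter set, a pattern of failed comparisons guarantees convergence exactly when it contains no cycle.

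## 1. INTRODUCTION

The setting is that of Borkar and Varaiya [1]. The data are

(i) a finite or countable state space $S=\{1,2,\ldots\}$, with a compact metric space $Z(i)$ of controls for each state $i$,

(ii) a model $p(i,j;z,\alpha)$ for the transition probabilities, with $\alpha$ in a compact metric space $A$,

(iii) the true transition probabilities $p_0(i,j;z)$,

(iv) for each $\alpha$, a stationary control law $\zeta(\alpha)=[\zeta(\alpha,1),\zeta(\alpha,2),\ldots]$.

We keep the five standing assumptions of [1].

**A1** $p$ and $p_0$ are continuous in $z,\alpha$.

**A2** The chain $\{x_n\}$ moves according to $p_0$, which need not belong to the model.

**A3** Whether $p_0(i,j;z)$ vanishes does not depend on $z$, and $e^{-\kappa}p_0\le p\le e^{\kappa}p_0$ for a constant $\kappa$.

**A4** Every stationary law makes the chain irreducible and positive recurrent.

**A5** Every stationary law has a state whose mean hitting time is bounded, uniformly in the law and the initial state.

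The log-likelihood ratio is
$$L_n(\alpha)=\sum_{m=0}^{n-1}\ln\frac{p(x_m,x_{m+1};z_m,\alpha)}{p_0(x_m,x_{m+1};z_m)} .$$
The maximum likelihood estimate $\alpha_n$ is a maximizer of $L_n$, measurable with respect to $\mathcal F_n=\sigma(x_0,\ldots,x_n)$. We adopt the convention that the estimate does not change when the set of maximizers does not. The adaptive law of [1] is $z_n=\zeta(\alpha_n,x_n)$. We call it the *stepwise scheme*.

Let $\pi(\cdot,\alpha)$ be the true invariant probability under $\zeta(\alpha)$, and put
$$M(\alpha,\beta)=\sum_{i,j}\pi(i,\alpha)\,p_0(i,j;\zeta(\alpha,i))\ln\frac{p(i,j;\zeta(\alpha,i),\beta)}{p_0(i,j;\zeta(\alpha,i))},$$
$$D(\alpha,\beta)=M(\alpha,\alpha)-M(\alpha,\beta).$$
Thus $D(\alpha,\beta)$ is the rate at which $\alpha$ gains on $\beta$ while $\zeta(\alpha)$ is used. Section 5 of [1] ends with the following.

**Conjecture** In the stepwise scheme $\alpha_n$ converges a.s. if
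$$D(\alpha,\beta)>0\quad\text{for all }\alpha\ne\beta. \tag{1.1}$$

The authors go on to propose choosing $\zeta$ so that as many of these inequalities as possible hold. We settle the conjecture, and examine which of the inequalities are needed and by what margin.

Some of the results concern a second scheme. Let $T_0<T_1<\cdots$ be the times of the visits to state 1, and let $\beta_m=\alpha_{T_m}$. The *cycle scheme* uses $z_n=\zeta(\beta_m,x_n)$ for $T_m\le n<T_{m+1}$, and the law of the initial estimate before $T_0$. Two more assumptions are used where stated.

**B1** For $\alpha\neq\beta$ there is a state $i$ with $p(i,\cdot\,;\zeta(\alpha,i),\alpha)\ne p(i,\cdot\,;\zeta(\alpha,i),\beta)$.

**B2** $A\subset\mathbb R^d$. The functions $p_0(i,j;\zeta(\alpha,i))$ and $p(i,j;\zeta(\alpha,i),\beta)$ are continuous in $(\alpha,\beta)$. For possible transitions, the logarithm of the second is Lipschitz in $\beta$, uniformly in $i,j,\alpha$.

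B1 follows from (1.1). We call the system *analytic* if $S$ is finite, $A\subset\mathbb R^d$ is semialgebraic, and the two functions in B2 are real analytic near $A\times A$. Analytic systems satisfy B2.

The results are these.

(a) For finite $A$ the conjecture is true. Under B1 it suffices that the pairs violating (1.1) form a directed graph without cycles, and no other graph guarantees convergence (Theorems 3.1, 3.2).

(b) In general the conjecture is false, even for finite $S$, polynomial $p$, and $D(\alpha,\beta)\ge c|\alpha-\beta|^2$ (Theorem 5.2). It is true for analytic systems in which $A$ is a polytope, $p$ is affine in the parameter, and ties go to the nearest maximizer (Theorem 5.1).

(c) For the cycle scheme, (1.1) gives convergence in every analytic system. Under B2, a bound $D(\alpha,\beta)\ge\omega(|\alpha-\beta|)$, with $\omega$ Lipschitz and strictly increasing from $\omega(0)=0$, guarantees convergence if and only if $\ln\ln(1/\omega)$ is integrable at 0 (Corollary 4.1, Theorem 4.2). Sufficiency comes from a Lyapunov principle which needs only one-sided comparisons (Theorem 4.1).

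When the model is correct, convergence was proved by Mandl [2] under an identifiability condition stronger than B1, in [3] for finite $A$, and by Sagalovsky [4] for a scalar affine parameter. Kumar [5] showed that it can fail for compact $A$.

Wrong models have since been studied mainly in economics, for Bayesian learners, beginning with examples of cycling such as Nyarko's [6]. In that language (1.1) says that every parameter supports a strict Berk–Nash equilibrium. The convergence theory of [7]–[10] concerns outcomes that are independent given the current action or belief. It includes a differential inclusion for action frequencies [7] and the stability of uniformly strict equilibria [8], both for finitely many actions. For controlled chains, [11] and [12] describe the limit on the assumption that behavior stabilizes. We know of no earlier resolution of the conjecture.

Several tools are borrowed. Lemma 2.2 is the standard comparison for "following the leader" [13], [14]. Using an order on the alternatives as a Lyapunov function is familiar from fictitious play [15]. Holding the control law fixed over recurrence cycles appears in [16]. The integral in (c) is the one in Levinson's log log theorem [17], which we do not use.

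Section 2 collects the basic estimates. Finite parameter sets are treated in Section 3. Compact parameter sets are treated in Section 4 for the cycle scheme and in Section 5 for the stepwise scheme. Section 6 comments on the scope of the results.

## 2. RECURRENCE AND LIKELIHOOD RATIOS

The letters $c,C$ denote positive constants. $P$ is the true probability. $P^\alpha$ is the probability obtained when the same control rule is used but transitions follow the parameter $\alpha$. By A3, for a finite stopping time $n$ and $E\in\mathcal F_{n+t}$,
$$e^{-\kappa t}P(E|\mathcal F_n)\le P^\alpha(E|\mathcal F_n)\le e^{\kappa t}P(E|\mathcal F_n). \tag{2.1}$$

**Lemma 2.1** Under any control law, and under $P$ or any $P^\alpha$, the conditional probability given $\mathcal F_n$ of avoiding state 1 for the next $t$ steps is at most $Ce^{-ct}$.

*Proof* By A5′ and the proof of Lemma 2.9 in [1], the Cesàro means of the probabilities of being in state 1 converge uniformly in the initial state and the stationary law. Their limit is a continuous function on the compact set of stationary laws, and it is positive by A4. So the mean hitting time of 1 has a bound valid for all stationary laws.

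The problem of maximizing the discounted time before hitting 1 has bounded rewards, compact control sets and continuous transition probabilities, hence a stationary solution [18]. Letting the discount factor tend to one extends the bound to all control laws. State 1 is therefore hit within a fixed number of steps with $P$-probability at least $1/2$. Apply (2.1) and iterate. □

**Lemma 2.2** Let $t_0<\cdots<t_n$ and $Q_m=L_{t_{m+1}}-L_{t_m}$. Then
$$\sum_{m=0}^{n-1}\,[Q_m(\alpha_{t_m})-Q_m(\alpha_{t_n})]\le0 .$$

*Proof* Put $\Phi_m=\max L_{t_m}$. Then $\Phi_{m+1}\ge\Phi_m+Q_m(\alpha_{t_m})$, while $\Phi_n\le\Phi_0+\sum_m Q_m(\alpha_{t_n})$. □

For the cycle scheme we write $Q_m=L_{T_{m+1}}-L_{T_m}$ and $\mathcal G_m=\mathcal F_{T_m}$. Let $\mu(\alpha)\geq 1$ be the true mean length of a cycle under $\zeta(\alpha)$. The cycle representation of the invariant probability gives
$$E\{Q_m(\beta_m)-Q_m(\beta)\mid\mathcal G_m\}=\mu(\beta_m)D(\beta_m,\beta). \tag{2.2}$$

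**Lemma 2.3** Assume B2 and use the cycle scheme, under $P$ or any $P^\alpha$. Let $\gamma_m\in A$ be $\mathcal G_m$-measurable for $m\ge l$. Put $Y_m(\beta)=Q_m(\gamma_m)-Q_m(\beta)$ and
$$N_n(\beta)=\sum_{m=l}^{l+n-1}\big(Y_m(\beta)-E\{Y_m(\beta)|\mathcal G_m\}\big).$$
Given $\mathcal G_l$, with probability at least $1-C/k$,
$$\sup_\beta|N_n(\beta)|\le n^{3/5}\quad\text{for all }n\ge k. \tag{2.3}$$

*Proof* The supremum norm and the Lipschitz constant of $Y_m$ are at most $C(T_{m+1}-T_m)$. By Lemma 2.1 this has bounded conditional moments of every order $q$. Burkholder's inequality gives $E\{|N_n(\beta)|^q\,|\,\mathcal G_l\}\le C_qn^{q/2}$. So $|N_n(\beta)|>\frac12n^{3/5}$ has probability $O(n^{-q/10})$.

Take a net of mesh $n^{-3}$ with $O(n^{3d})$ points, and take $q=10(3d+2)$. The error in passing from $A$ to the net is bounded by a variable of mean $O(n^{-2})$. Hence the bound in (2.3) fails at a given $n$ with probability $O(n^{-2})$. Sum over $n\ge k$. □

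Under $P$, with $\gamma_m=\beta_m$, Lemma 2.2 and (2.2) give
$$\sum_{m=l}^{l+n-1}\mu(\beta_m)D(\beta_m,\beta_{l+n})\le\sup_\beta|N_n(\beta)| . \tag{2.4}$$

**Definition 2.1** A *modulus* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies *condition L* if, for small $\delta>0$,
$$\int_0^\delta\ln\ln\frac1{\omega(x)}\,dx<\infty .$$

Let $a>0$ and $b>1$. As $x\to0$, the number of $j\geq 0$ with $\omega^{-1}(e^{-ab^j})>x$ is $\ln\ln(1/\omega(x))/\ln b+O(1)$. Integrating in $x$ shows that condition L is equivalent to
$$\sum_{j\text{ large}}\omega^{-1}\big(e^{-ab^j}\big)<\infty. \tag{2.5}$$

**Lemma 2.4** Let $\omega$ satisfy condition L. For large $k$ put $k_j=k^{(5/4)^j}$ and $\varepsilon_\omega(k)=\sum_{j\ge0}\omega^{-1}(k_j^{-1/6})$. Then $\varepsilon_\omega(k)\to0$ as $k\to\infty$. If a real sequence $u_0,u_1,\ldots$ satisfies
$$\sum_{m<n}\omega(u_m-u_n)\le n^{2/3}\quad\text{whenever }n\ge k\text{ and }u_n<\min_{m<n}u_m ,$$
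then $\inf_n u_n\ge\min_{m<k}u_m-\varepsilon_\omega(k)$.

*Proof* The first claim follows from (2.5) and dominated convergence. Let $v_j=\min_{m<k_j}u_m$. If $v_{j+1}<v_j$, apply the hypothesis at the first $n$ with $u_n=v_{j+1}$. It gives $k_j\,\omega(v_j-v_{j+1})\le k_{j+1}^{2/3}=k_j^{5/6}$. Hence $v_j-v_{j+1}\le\omega^{-1}(k_j^{-1/6})$ for every $j$. □

## 3. FINITE PARAMETER SETS

In this section $A$ is finite and the stepwise scheme is used. The difficulty is that the estimate may change with the state. The controls applied then come from no single law $\zeta(\alpha)$, and $D$ says nothing about their effect. We deal with this by supposing, for a bounded time, that the current estimate is true.

**Definition 3.1** The *challenge graph* has vertex set $A$, and an arc $\alpha\to\beta$ whenever $\alpha\ne\beta$ and $D(\alpha,\beta)\le0$.

**Lemma 3.1** Assume B1. For each $K$ there is $\rho>0$ with the following property. If $\alpha_n=\alpha$, then with probability at least $\rho$ given $\mathcal F_n$ there is $m\ge n$ such that
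$$x_m=1\quad\text{and}\quad L_m(\alpha)>L_m(\beta)+K\ \text{ for all }\beta\ne\alpha. \tag{3.1}$$

*Proof* We may take $K\ge2\kappa$. For each ordered pair of parameters fix a state as in B1, and a shortest possible path to it from state 1. Let $F$ be the finite set of states on these paths.

Work under $P^\alpha$ from time $n$, and put $\lambda_m(\beta)=L_m(\beta)-L_m(\alpha)$. Call $m$ *productive* if $x_m\in F$ and some $\beta$ has
$$\lambda_m(\beta)\ge-K\quad\text{and}\quad p(x_m,\cdot\,;z_m,\beta)\ne p(x_m,\cdot\,;z_m,\alpha).$$
Let $W_m=\sum_\beta e^{\lambda_m(\beta)/2}$, so that $W_n\le|A|$. In conditional mean, one step multiplies the term for $\beta$ by
$$\sum_j\big[p(x_m,j;z_m,\alpha)\,p(x_m,j;z_m,\beta)\big]^{1/2}\le1,$$
with strict inequality if the two rows differ. Only finitely many rows occur at states of $F$. So at a productive time $W_m$ loses at least a fixed amount in conditional mean. The expected number of productive times is therefore bounded by a constant.

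Consider a visit to state 1 at which (3.1) fails, and let $\gamma$ be the estimate then. If $\gamma\ne\alpha$, put $\beta=\gamma$. Otherwise choose $\beta\ne\alpha$ with $\lambda(\beta)\ge-K$. In both cases $\lambda(\beta)\geq -K$, and one of the chosen paths leads to a state $i$ at which the control $\zeta(\gamma,i)$ gives different rows for $\alpha$ and $\beta$. The chain follows this path with probability at least $c$.

Suppose it does. At a time on the path which is not productive, the values of $\lambda$ that are at least $-K$ do not change. The others rise by at most $2\kappa$, and so stay below $\lambda(\alpha)=0$. Hence the set of maximizers, the estimate and $\lambda(\beta)$ are unchanged. It follows that the time of arrival at $i$ is productive unless an earlier time on the path is.

Thus each visit at which (3.1) fails begins a cycle which, with conditional probability at least $c$, contains a productive time. The expected number of such visits is bounded. By Lemma 2.1, so is the expected waiting time for (3.1). Hence (3.1) occurs within a fixed number of steps with $P^\alpha$-probability at least $1/2$. Now use (2.1). □

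**Theorem 3.1** Let $A$ be finite and assume B1. Let $A^*$ be the set of values which $\alpha_n$ takes infinitely often. Almost surely, either $A^*$ is a single point or every point of $A^*$ has an arc to another point of $A^*$. Consequently $\alpha_n$ is eventually constant a.s. if the challenge graph has no directed cycle. In particular the conjecture holds for finite $A$.

*Proof* Fix $\alpha$, and run the true chain from state 1 under $\zeta(\alpha)$. By the strong law, $L_m(\alpha)-L_m(\beta)\to\infty$ whenever $D(\alpha,\beta)>0$. Choose $K$ so that, with probability at least $1/2$, all these differences stay above $-K$ forever.

After a time satisfying (3.1), the adaptive chain moves like this one until the estimate changes. So with probability at least $1/2$ the estimate either never changes or first changes along an arc.

Let $E_N$ be the event that the estimate is eventually constant, or equals some $\beta$ with $\alpha\to\beta$ at a time after $N$. By Lemma 3.1, $P(E_N|\mathcal F_n)\ge\rho/2$ on $\{\alpha_n=\alpha\}$ for $n\ge N$. By Lévy's zero-one law, $E_N$ holds a.s. on $\{\alpha\in A^*\}$. This is so for every $N$ and $\alpha$, which proves the first claim. A finite graph in which every vertex has an outgoing arc contains a cycle, and under (1.1) there are no arcs. □

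**Theorem 3.2** Let $G$ be a finite directed graph without loops which contains a directed cycle. There is a finite state system satisfying A1–A5 and B1, with challenge graph $G$, in which $\alpha_n$ diverges with positive probability.

*Proof* Let $S=A=Z(i)=\{1,\ldots,N\}$ be the vertex set. Put $\zeta(\alpha,i)=\alpha$, $p_0=1/N$, and
$$p(i,j;z,\beta)=\frac{1-t(z,\beta)}N+t(z,\beta)I(j=\beta).$$
Then $M(z,\beta)$ is a continuous, strictly decreasing function of $t(z,\beta)\in(0,1)$. So any sufficiently small matrix $D$ with zero diagonal can be realized with every $t(z,\beta)$ close to $1/2$.

Fix a simple cycle $\Gamma$ and a small $\eta>0$. Let $D=-3N\eta$ on the arcs of $\Gamma$, $D=-\eta$ on the other arcs, and $D=\eta$ on the remaining pairs of distinct vertices. The challenge graph is $G$. B1 holds because $D$ does not vanish off the diagonal.

For $\gamma\notin\Gamma$ put
$$X_n(\gamma)=\frac1{|\Gamma|}\sum_{\beta\in\Gamma}L_n(\beta)-L_n(\gamma).$$
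While $\alpha_n\in\Gamma$, this has bounded increments and drift at least $(3N/|\Gamma|-1)\eta-\eta\ge\eta$. If $\eta$ is small, each passage of the state through the vertices of $\Gamma$ in turn raises every $X_n(\gamma)$ by at least a fixed positive amount, whatever the controls. So with positive probability all the $X_n(\gamma)$ become large. By Azuma's inequality they then remain positive forever with positive probability, and $\alpha_n$ remains in $\Gamma$.

By the strong law the estimate cannot settle at a point of $\Gamma$, since the next vertex of $\Gamma$ would overtake it. □

## 4. COMPACT PARAMETER SETS: THE CYCLE SCHEME

We first need a counterpart of Lemma 3.1.

**Lemma 4.1** Assume B1 and B2. For all $\varepsilon,K>0$ there is $\rho>0$ with the following property. If $\beta_r=\alpha$, then with probability at least $\rho$ given $\mathcal G_r$ there is $l\ge r$ such that
$$L_{T_l}(\alpha)\ge L_{T_l}(\beta)+K\quad\text{whenever }|\beta-\alpha|\ge\varepsilon. \tag{4.1}$$

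*Proof* Use $\zeta(\gamma)$ for one cycle. Let $I_\alpha(\gamma,\beta)\ge0$ be the relative entropy of the law of the cycle under $\alpha$ with respect to its law under $\beta$. It is a sum over finite paths of nonnegative continuous terms $u\ln(u/v)-u+v$, where $u,v$ are the two probabilities of the path. Hence it is lower semicontinuous in $(\alpha,\gamma,\beta)$. By B1 and irreducibility it is positive if $\beta\ne\alpha$ and $\gamma\in\{\alpha,\beta\}$.

By compactness we can choose $\delta$, then $\delta'$, and then $c$, all independent of $\alpha$, such that $I_\alpha(\gamma,\beta)\ge c$ in each of two cases:

(i) $|\beta-\alpha|\ge\varepsilon$ and $|\gamma-\alpha|<\delta$;

(ii) $|\beta-\alpha|\ge\delta$ and $|\gamma-\beta|\le\delta'$.

Apply Lemma 2.3 under $P^\alpha$ from cycle $r$, with $\gamma_m=\alpha$. Since $\alpha$ maximizes $L_{T_r}$, there is a constant $k$ such that, with probability at least $3/4$,
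$$L_{T_{r+n}}(\alpha)-L_{T_{r+n}}(\beta)\ge\sum_{m=r}^{r+n-1}I_\alpha(\beta_m,\beta)-n^{3/5}\quad\text{for all }\beta\text{ and }n\ge k. \tag{4.2}$$
Assume (4.2). For $\beta=\beta_{r+n}$ its left side is at most zero. So if $n\geq k$ and $|\beta_{r+n}-\alpha|\ge\delta$, case (ii) shows that at most $n^{3/5}/c$ of $\beta_r,\ldots,\beta_{r+n-1}$ lie within $\delta'$ of $\beta_{r+n}$.

Partition $A$ into $J$ sets of diameter at most $\delta'$. Among $\beta_r,\ldots,\beta_{r+N-1}$ consider the terms at distance at least $\delta$ from $\alpha$, and apply the preceding bound to the last such term in each set. There are at most $k+J(1+N^{3/5}/c)$ such terms, which is less than $N/2$ for large $N$. By (i) and (4.2),
$$L_{T_{r+N}}(\alpha)-L_{T_{r+N}}(\beta)\ge cN/2-N^{3/5}\quad\text{if }|\beta-\alpha|\ge\varepsilon .$$
Fix $N$ so that the right side exceeds $K$. By Lemma 2.1, $N$ cycles end within a fixed number of steps with probability at least $3/4$. Thus (4.1) occurs within that number of steps with $P^\alpha$-probability at least $1/2$, and (2.1) applies. □

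**Theorem 4.1** Assume B1 and B2, and use the cycle scheme. Let $U:A\to\mathbb R$ be continuous and let $\omega$ satisfy condition L. Suppose that
$$D(\alpha,\beta)\ge\omega\big(U(\alpha)-U(\beta)\big)\quad\text{whenever }U(\beta)<U(\alpha). \tag{4.3}$$
Then $U(\beta_m)$ converges a.s.

*Proof* Fix $\eta>0$. Choose $\varepsilon$ so that $|U(\alpha)-U(\beta)|\le\eta$ when $|\alpha-\beta|<\varepsilon$. Choose $k$ so that $\varepsilon_\omega(k)\le\eta$ and (2.3) has probability at least $3/4$. Choose $K$ so that $k$ cycles take fewer than $K/(2\kappa)$ steps with conditional probability at least $3/4$.

Let $\beta_r=\alpha$, and let $l$ be the first index satisfying (4.1). On $\{l<\infty\}$, with probability at least $1/2$ given $\mathcal G_l$, the next $k$ cycles are that short and (2.3) holds under $P$ with $\gamma_m=\beta_m$. Suppose both occur.

One step changes $L(\alpha)-L(\beta)$ by at most $2\kappa$. So $\beta_l,\ldots,\beta_{l+k-1}$ are within $\varepsilon$ of $\alpha$. Put $u_m=U(\beta_{l+m})$. If $n\ge k$ and $u_n<\min_{m<n}u_m$, then (4.3) applies to every term of (2.4), and
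$$\sum_{m<n}\omega(u_m-u_n)\le n^{3/5}.$$
Lemma 2.4 gives $\inf u_n\ge U(\alpha)-2\eta$. With Lemma 4.1 we obtain, for every $r$,
$$P\{\liminf U(\beta_m)\ge U(\beta_r)-2\eta\mid\mathcal G_r\}\ge\rho/2 .$$
By Lévy's zero-one law, for each rational $u$ we have $\liminf U(\beta_m)\ge u-2\eta$ a.s. on the event that $U(\beta_r)\ge u$ infinitely often. Let $\eta\to0$. □

**Corollary 4.1** In the cycle scheme $\beta_m$ converges a.s. in each of the following cases.

(i) B2 holds, and $D(\alpha,\beta)\ge\omega(|\alpha-\beta|)$ for a modulus satisfying condition L.

(ii) The system is analytic and (1.1) holds.

*Proof* In case (i) B1 holds, and each coordinate function satisfies (4.3).

For (ii) we use Łojasiewicz's inequality [19, Theorem 6.4]: if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $g$ vanishes wherever $f$ does, then $|f|\ge c|g|^N$ for some $c,N>0$. The invariant probabilities are rational functions of the transition probabilities with nonvanishing denominators, so $D$ is analytic. Hence
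$$D(\alpha,\beta)\ge c|\alpha-\beta|^N, \tag{4.4}$$
and (i) applies. □

Call $\beta$ *self-confirming* if $D(\beta,\beta')\ge0$ for all $\beta'$.

**Corollary 4.2** In Theorem 4.1 suppose also that $D(\alpha,\beta)>0$ when $\alpha\neq\beta$ and $U(\alpha)=U(\beta)$. Then a.s. the limit points of $\{\beta_m\}$ form a connected set of self-confirming values. If there are only countably many self-confirming values, $\beta_m$ converges a.s.

*Proof* By B2 and Scheffé's lemma, the true law of a cycle under $\zeta(\alpha)$ is continuous in total variation. With Lemma 2.1 this makes $\mu D$ continuous. By Theorem 4.1, $U$ is constant on the limit set, so $D$ is positive at pairs of distinct limit points.

Let $\beta_n\to\beta$ along a subsequence. Let $\nu$ be any limit, along it, of the empirical distributions of $\beta_0,\ldots,\beta_{n-1}$. Then $\nu$ is carried by the limit set. By (2.3) and (2.4), $\int\mu(\gamma)D(\gamma,\beta)\nu(d\gamma)\le0$. Hence $\nu$ is the point mass at $\beta$. By (2.2) and (2.3), along the subsequence,
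$$0\le n^{-1}[L_{T_n}(\beta_n)-L_{T_n}(\beta')]\to\mu(\beta)D(\beta,\beta')\quad\text{for every }\beta'.$$
So $\beta$ is self-confirming. The empirical distributions at $n$ and $n+1$ have the same limit, so the argument also shows that $|\beta_{n+1}-\beta_n|\to0$. The limit set is therefore connected. □

For example, let $A$ be an interval and $M$ continuously differentiable, with $\partial_2M(\alpha,\beta)$ strictly increasing in $\alpha$. Define $U$ by $U'(x)=\partial_2M(x,x)$. Then $D(\alpha,\beta)>U(\alpha)-U(\beta)$ for $\alpha\ne\beta$. Under B1 and B2, Corollary 4.2 applies with $\omega(x)=x$.

We now show that condition L cannot be weakened.

**Theorem 4.2** Let $\omega$ be a modulus, Lipschitz on bounded intervals, for which condition L fails. There is a system with seven states and the unit circle as parameter set, satisfying A1–A5, B2 and $D(\alpha,\beta)\ge\omega(|\alpha-\beta|)$, in which the estimate diverges a.s. under both schemes. For $\omega(x)=\exp(-e^{1/x})$ the transition probabilities can be taken infinitely differentiable.

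*Proof* Parameters and controls are angles, and $\zeta(\theta,i)=\theta$. Choose a Lipschitz $2\pi$-periodic function $g$ with $g(x)\ge2\omega(|x|)$ on $[-\pi,\pi]$ and
$$g(x)=2\omega(|x|)+I(x<0)\,e^{-1/|x|}\quad\text{for }|x|\le\tfrac12 .$$
For the particular $\omega$ in the statement, $g$ can be taken smooth.

The probability vectors $f$ on three points with $f(1)f(2)f(3)=1/54$ form a smooth closed curve. Parametrize it as $f_\theta$, with period $2\pi$ and nonzero speed, and put $h(\theta)=\ln f_\theta\in\mathbb R^3$. The vector $h'(\theta)$ is nonzero and lies in the plane $H$ of vectors with zero sum.

From state 1 the chain moves to one of six states $(y,\xi)\in\{1,2,3\}\times\{-1,1\}$, and from there it returns to 1. The two schemes therefore produce the same estimates. The true law of $(y,\xi)$ is uniform. Its probability in the model is
$$f_\theta(y)\,\frac{1+\xi b}2,\qquad b=\big(1-e^{-1-2g(\theta-z)}\big)^{1/2}.$$
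We have $\ln(1+\xi b)=-\frac12-g+\xi\phi(g)$, where $\phi$ is smooth on $[0,\infty)$. Let $\theta_m$ be the estimate after $m$ cycles and $(y_m,\xi_m)$ the next outcome. Let $W_n\in H$ be the vector of counts of $y_0,\ldots,y_{n-1}$, each reduced by $n/3$. Up to a term free of $\theta$,
$$L_{T_n}(\theta)=\langle W_n,h(\theta)\rangle-\sum_{m<n}g(\theta-\theta_m)+\sum_{m<n}\xi_m\,\phi(g(\theta-\theta_m)).$$
In particular $\mu=2$ and $2D(z,\theta)=g(\theta-z)$, so the system has the stated properties. We shall show that noise pushes the estimate forward, and that it cannot move back far enough to converge.

*Step 1: an inequality at the maximizer.* Put $\delta=n^{-1/8}$. Let $\Delta_m(\theta)$ and $\psi_m(\theta)$ be the changes in $g(\theta-\theta_m)$ and $\phi(g(\theta-\theta_m))$ when $\theta$ is increased by $\delta$. Then $|\psi_m|\le C|\Delta_m|\le C'\delta$. So $\psi_m^2/2\le|\Delta_m|$ for large $n$, and
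$$E\exp\Big\{-\sum_{m<n}(\xi_m\psi_m+|\Delta_m|)\Big\}\le1 .$$
The sum is thus below $-3\ln n$ with probability at most $n^{-3}$. Its Lipschitz constant in $\theta$ is $O(n)$. Using a grid of $n$ angles and the Borel–Cantelli lemma, we find that a.s., for all large $n$, it is at least $-4\ln n$ for every $\theta$. Since $L_{T_n}(\theta_n+\delta)\le L_{T_n}(\theta_n)$,
$$2\sum_{m<n}\Delta_m(\theta_n)^+\ge\langle W_n,h(\theta_n+\delta)-h(\theta_n)\rangle-4\ln n. \tag{4.5}$$

*Step 2: favorable periods.* Put $n_j=2^{4^j}$ and $a_j=\omega^{-1}(1/n_j)$ for large $j$. By (2.5), $\sum a_j=\infty$. For $v\in H$ let
$$E_j(v)=\{\,|W_n-\sqrt{n_j}\,v|\le\sqrt{n_j}\ \text{ for } n_j\le n\le2n_j\}.$$
Now $W_n$ is a nondegenerate centered random walk in $H$, and $2n_{j-1}=o(\sqrt{n_j})$. By Donsker's theorem, $P(E_j(v)|\mathcal G_{2n_{j-1}})\ge c(v)>0$ for large $j$. The conditional Borel–Cantelli lemma for bounded nonnegative variables gives
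$$\sum_j a_jI(E_j(v))=\infty\quad\text{a.s.}, \tag{4.6}$$
simultaneously for all $v$ in a countable dense subset of $H$.

*Step 3: forward motion.* Take a path on which (4.5) and (4.6) hold, and on which (2.3) holds for $l=0$ and some $k$. Suppose the estimate converges on it. Represent the angles by real numbers $\theta_m\to\theta^*$. Choose $v$ in the dense set with $\langle v,h'(\theta^*)\rangle\ge|h'(\theta^*)|+2$.

Let $j$ be large, let $E_j(v)$ occur, and let $n_j\le n\le2n_j$. The inner product in (4.5) is at least $\delta\sqrt{n_j}\ge\frac12n_j^{3/8}$. The terms with $m<n_{j-1}=n_j^{1/4}$ contribute only $O(n_j^{1/8})$ to the left side. Hence $\Delta_m(\theta_n)\ge2/n_j$ for some $m\ge n_{j-1}$.

The number $x=\theta_n+\delta-\theta_m$ is small, and $g$ decreases on $[-\frac12,0]$. So $x>0$, and $2\omega(x)=g(x)\ge2/n_j$. Writing $b_j=\inf_{m\ge n_j}\theta_m$, we get
$$\min_{n_j\le n\le2n_j}\theta_n\ge b_{j-1}+a_j-n_j^{-1/8}. \tag{4.7}$$

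*Step 4: no return.* Apply (2.4) with $l=n_j$. For $n\ge l$ and large $j$, its right side is at most $(l+n)^{3/5}+l^{3/5}\le n^{2/3}$. So Lemma 2.4 applies to $u_m=\theta_{l+m}$, with $k=n_j$ and the modulus $e^{-1/x}$. For this modulus the error term is $30/\ln k$. Together with (4.7),
$$b_j-b_{j-1}\ge a_j-n_j^{-1/8}-30/\ln n_j$$
whenever $j$ is large and $E_j(v)$ occurs. The subtracted terms are summable and $b_j$ never decreases. By (4.6), $b_j\to\infty$, which contradicts $\theta_m\to\theta^*$. □

## 5. COMPACT PARAMETER SETS: THE STEPWISE SCHEME

Theorem 4.2 already disproves the conjecture, but only with an extremely flat $D$. We now ask whether it survives for analytic systems. It does in the affine case.

**Theorem 5.1** Let the system be analytic, let $A$ be a convex polytope, and let $p(i,j;z,\cdot)$ be affine. Take $\alpha_{n+1}$ to be the maximizer of $L_{n+1}$ nearest to $\alpha_n$. If (1.1) holds, then $\alpha_n$ converges a.s. in the stepwise scheme.

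*Proof* We may assume that $A$ has interior points. Let $a_n$ be the gradient of $p(x_n,x_{n+1};z_n,\cdot)$. Put $V_n=\sum_{m<n}a_ma_m^T$ and $d_n=\alpha_{n+1}-\alpha_n$. The Hessian of $L_n$ is at most $-V_n$. Since $\alpha_{n+1}$ and $\alpha_n$ are maximizers,
$$\tfrac12d_n^TV_{n+1}d_n\le L_{n+1}(\alpha_{n+1})-L_{n+1}(\alpha_n)\le C|a_n^Td_n| .$$
On each path the range of $V_n$ is eventually a fixed subspace. Let $\Pi$ be the orthogonal projection onto it, and take inverses and determinants there. By the Cauchy–Schwarz inequality and the determinant identity used in [20],
$$d_n^TV_{n+1}d_n\le C\,a_n^TV_{n+1}^{-1}a_n=C\Big(1-\frac{\det V_n}{\det V_{n+1}}\Big)\le C\ln\frac{\det V_{n+1}}{\det V_n}.$$
Hence $\sum_{m<n}|\Pi d_m|^2=O(\ln n)$.

Hoffman's bound for linear inequalities [21] gives a point $\beta\in A$ with $\Pi\beta=\Pi\alpha_{n+1}$ and $|\beta-\alpha_n|\le C(A,\Pi)|\Pi d_n|$. This point also maximizes $L_{n+1}$, so $|d_n|\le C(A,\Pi)|\Pi d_n|$. Therefore
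$$\sum_{m<n}|d_m|=O(\sqrt{n\ln n}). \tag{5.1}$$

Put $q(i,j;\alpha,\beta)=\ln[p(i,j;\zeta(\alpha,i),\alpha)/p(i,j;\zeta(\alpha,i),\beta)]$. The Poisson equation
$$h(i;\alpha,\beta)+D(\alpha,\beta)=\sum_jp_0(i,j;\zeta(\alpha,i))\,[q(i,j;\alpha,\beta)+h(j;\alpha,\beta)]$$
has a unique solution with $h(1;\alpha,\beta)=0$, and it is Lipschitz in $(\alpha,\beta)$. The variables
$$q(x_m,x_{m+1};\alpha_m,\beta)+h(x_{m+1};\alpha_m,\beta)-h(x_m;\alpha_m,\beta)-D(\alpha_m,\beta)$$
are bounded martingale differences, Lipschitz in $\beta$. By Azuma's inequality on a net of mesh $1/n$, their sum over $m<n$ is a.s. $O(n^{3/5})$, uniformly in $\beta$.

Take $\beta=\alpha_n$. The terms in $q$ have nonpositive sum, by Lemma 2.2. The terms in $h$ telescope, with an error controlled by (5.1). Using (4.4),
$$\sum_{m<n}|\alpha_m-\alpha_n|^N=O(n^{3/5})\quad\text{a.s.}$$
For $k\le n\le2k$, add this bound at $k$ and at $n$. Some $\alpha_m$ with $m<k$ is then within $O(k^{-2/(5N)})$ of both $\alpha_k$ and $\alpha_n$. These distances are summable over $k=2^j$, so $\{\alpha_n\}$ is a Cauchy sequence. □

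For polynomial models the conclusion fails. In the example below one coordinate of the estimate keeps changing sign in step with the state. The controls which make (1.1) true are then never applied after the first transition.

**Theorem 5.2** There is a finite state system satisfying A1–A5, with $A=Z(i)=[-1,1]^2$ and $\zeta(\alpha,i)=\alpha$, such that

(i) $p$ is polynomial in $(z,\alpha)$, and $p_0$ does not depend on $z$;

(ii) $D(\alpha,\beta)\ge c|\alpha-\beta|^2$;

(iii) for a suitable initial state and initial estimate, $\alpha_n$ diverges with positive probability in the stepwise scheme.

*Proof* Write the parameter as $(s,t)$ and the control as $(\sigma,\tau)$. A *coin of bias $b$* takes the value $\xi=\pm1$ with probability $(1+\xi b)/2$.

The chain runs in rounds of 24 steps, and each step tosses one or more independent coins. The state records the position in the round, the outcomes so far in the round, and the last outcome $e$ of the preceding round. Put
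$$w=\frac{1-e\sigma}2,\qquad a=10^{-4}\tau^2 .$$
The biases in the model are as follows.

| Step | Coins | Bias |
|---|---|---|
| 1 | one | $w(s-\sigma)/4$ |
| 2 | three | $w(t-\tau)/8$, $\ w(t-\tau)/8$, $\ w(s^2-\sigma^2)/4$ |
| 3 to 22 | one each | $a(s-\sigma)^2/4$ |
| 23 | one | $\gamma\tau(t-\tau)$ |
| 24 | one | $-10a\sigma(s-\sigma)^2/4$ |

A round is *clean* if steps 3 to 22 all give $+1$. We set $\gamma=1/64$ in a clean round and $\gamma=1/4$ otherwise.

In the true system all coins are independent. Those of steps 3 to 22 give $+1$ with probability $0.999$, and the rest are fair. Every bias in the table lies in $[-\frac12,\frac12]$, so A1–A5 and (i) hold.

*Proof of (ii).* Fix the control at $\alpha=(\sigma,\tau)$ and let $\beta=(s,t)$. All biases vanish at $\beta=\alpha$. So $24D(\alpha,\beta)$ is the sum of $-E\ln(1+\xi b)$ over the coins of a round.

A fair coin contributes at least $Eb^2/2$, and $Ew^2\ge1/4$. Steps 1 and 2 thus contribute at least $(s-\sigma)^2/128+(t-\tau)^2/256$. Steps 23 and 24 contribute nonnegative amounts. Steps 3 to 22 together contribute at least $-5\cdot10^{-4}(s-\sigma)^2$. Hence $24D(\alpha,\beta)\ge|\alpha-\beta|^2/256$.

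*Proof of (iii).* Each coin depends on only one of $s$ and $t$. So at every time $L_n(s,t)=G(s)+F(t)+\text{const}$. Put $\Delta=G(1)-G(-1)$.

Start at step 2, with $e=-1$ and initial estimate $(1,\tau_0)$, where $\tau_0>0$ is small. With probability $1/8$ the three coins give $+1,-1,+1$. Condition on this. After this transition
$$G(s)=\ln(3+s^2),\qquad F(t)=\ln\big(1-(t-\tau_0)^2/64\big).$$
Thus $\Delta=0$, and on $[-1,1]$ we have $G''\ge1/4$ and $F''\le-1/32$. The maximum of $F$ is at $\tau_0$, where $F''=-1/32$.

Let $\tau_r$ be the maximizer of $F$ after $r$ rounds, counting the incomplete first round. Put $a_r=10^{-4}\tau_r^2$ and $R_r=\tau_0^2+\cdots+\tau_r^2$. Consider the following statement.

> $H_r$: Just before step 3 of round $r+1$, we have $\tau_r\neq0$ and $|\Delta|\le17a_r$, and steps 1 and 2 have left $F$ and $G$ unchanged since the first transition.

$H_0$ holds. We show that there is an absolute constant $\varepsilon_0>0$ such that $H_r$ and $R_r\le\varepsilon_0$ imply $H_{r+1}$.

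*Steps 3 to 22.* Each of these steps, and each step 24, changes $G''$ by $O(\tau^2)$. The total change so far is $O(R_r)$, so $G$ is strictly convex if $\varepsilon_0$ is small. Hence $\sigma=\pm1$, and $\sigma$ is the sign of $\Delta$ when $\Delta\ne0$.

Each of steps 3 to 22 adds $\ln(1+\xi a_r)$ to $G(-\sigma)$ and leaves $G(\sigma)$ unchanged. An outcome $+1$ replaces $|\Delta|$ by $\big||\Delta|-\ln(1+a_r)\big|$, where $0.9a_r\le\ln(1+a_r)\le a_r$. An outcome $-1$ increases $|\Delta|$ by at most $1.1a_r$. After the twenty steps,
$$|\Delta|\le a_r\ \text{ in a clean round},\qquad|\Delta|\le39a_r\ \text{ in any round}. \tag{5.2}$$

*Step 23.* This adds the concave function $\ln(1+\xi\gamma\tau_r(t-\tau_r))$ to $F$. The new $F$ has $F'(\tau_r)=\xi\gamma\tau_r$ and $F''\le-1/32$. So $|\tau_{r+1}-\tau_r|\le8|\tau_r|$, and $\tau_{r+1}$ is an interior point. Between $\tau_r$ and $\tau_{r+1}$ we have $F''=-1/32+O(R_r)$. By the mean value theorem,
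$$\tau_{r+1}=\tau_r\,(1+32\gamma\xi+O(R_r)).$$
For small $\varepsilon_0$ it follows that
$$\frac{|\tau_{r+1}|}{|\tau_r|}\in\begin{cases}[0.45,\,0.55]&\text{if the round is clean and }\xi=-1,\\ [1.45,\,1.55]&\text{if the round is clean and }\xi=+1,\\ [6,\,10]&\text{if the round is not clean.}\end{cases} \tag{5.3}$$
By (5.2), in every case $|\Delta|\le6a_{r+1}$.

*Step 24.* Since $\tau_{r+1}^2\le100R_r$, the function $G$ remains strictly convex. The step changes $\Delta$ by $-\sigma\ln(1-10a_{r+1}\sigma\xi)$. This is $\xi$ times a number between $9a_{r+1}$ and $11a_{r+1}$. So afterwards $\Delta$ has the sign of $\xi$, and $|\Delta|\le17a_{r+1}$. In the next round, therefore, $\sigma=e$ and $w=0$, and steps 1 and 2 change nothing. This proves $H_{r+1}$.

It remains to keep $R_r$ small. Let $X_{r+1}$ be $\ln0.55$, $\ln1.55$ or $\ln10$ in the three cases of (5.3). These variables are independent and identically distributed, and their law does not depend on $\tau_0$. A round is clean with probability at least $0.98$, so
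$$EX_1\le0.49\ln(0.55\cdot1.55)+0.02\ln10<0 .$$
Hence $\Sigma=\sum_{r\ge0}\exp\{2(X_1+\cdots+X_r)\}$ is finite a.s. Choose $B$ with $P(\Sigma\le B)>0$, and then $\tau_0$ with $B\tau_0^2\le\varepsilon_0$.

On $\{\Sigma\le B\}$, induction gives $H_r$ and $R_r\le\varepsilon_0$ for all $r$. There $\tau_r\to0$, and the first coordinate of the estimate at the end of each round equals the fair coin of step 24. So, a.s. on this event, both $(1,0)$ and $(-1,0)$ are limit points of $\{\alpha_n\}$. □

## 6. DISCUSSION

The conjecture fails for two separate reasons. One is noise. Inequality (2.4) ties the estimate at time $n$ to its values as far back as a fixed power of $n$. Its possible movements therefore need only be summed over doubly exponential times, which accounts for the iterated logarithm in condition L.

The other is dependence between the estimate and the state. In Theorem 5.2, on the event of divergence, $e\sigma=1$ at step 1 of every round. Under any single law $\zeta(\alpha)$, the mean of $e\sigma$ at that step is zero. The state and control frequencies therefore do not approach any mixture of those produced by the laws $\zeta(\alpha)$. The same system converges under the cycle scheme, by Corollary 4.1.

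For finite $A$, Theorem 3.1 sharpens the design proposal of [1]. Given B1, it is enough to order the parameters so that each, under its own control law, gains on all those below it. This requires half of the inequalities in (1.1).

These criteria, like the conjecture, involve the unknown true system through $D$. They give no bound on the cost of the limiting control law. We have not determined whether B1 can be dropped from Theorems 3.1 and 4.1, and infinite dimensional parameter sets are not covered.
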